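# A SHORT PROOF OF THE THIRD-ORDER MINIMAX EXPANSION FOR A SPARSE NONNEGATIVE NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

A nonnegative mean is observed in standard Gaussian noise and estimated under squared error. The prior is known only to put mass at least $1-\varepsilon$ at zero. Johnstone (1994) found three terms of the minimax risk as $\varepsilon\to0$, and showed that a geometric lattice prior and its Bayes rule are optimal to that accuracy.

We give a short, self-contained proof, with a slightly smaller remainder. It rests on an exact formula for the risk of a two-point Bayes rule in terms of a Gaussian plus a logistic variable. The same argument shows that, after an adjustment of the lattice spacing, the geometric prior is least favorable up to an error $O(\varepsilon^{10/9})$.

*Key words and phrases.* Least favorable prior, logistic distribution, Mallows' conjecture, minimax decision theory, sparsity.

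**1. Introduction.** Knowing that most coordinates of a signal vanish greatly reduces the error with which it can be estimated. The minimax risk measures this gain, but its leading term is shared by many estimators of quite different quality. Further terms are needed to tell them apart. This note gives an elementary derivation of those terms for nonnegative signals.

Let $X\sim N(\theta,1)$ with $\theta\ge0$. For an estimator $d$ and a prior $G$, write
$$R(\theta,d)=E_\theta(d(X)-\theta)^2,\qquad r(G)=\inf_d\int R(\theta,d)\,G(d\theta).$$
Let $\mathcal G_\varepsilon$ consist of the priors $(1-\varepsilon)\delta_0+\varepsilon H$, where $H$ is any probability measure on $[0,\infty)$. The largest integrated risk of $d$ over $\mathcal G_\varepsilon$ and the minimax risk are
$$m(d,\varepsilon)=(1-\varepsilon)R(0,d)+\varepsilon\sup_{\theta\ge0}R(\theta,d),\qquad m(\varepsilon)=\inf_d m(d,\varepsilon).\tag{1}$$
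For every $G\in\mathcal G_\varepsilon$ and every $d$,
$$r(G)\le\sup_{G'\in\mathcal G_\varepsilon}r(G')\le m(\varepsilon)\le m(d,\varepsilon).\tag{2}$$
We shall bring the two ends of (2) together, so no minimax theorem is required.

*Sparse vectors.* Donoho, Johnstone, Hoch and Stern (1992) identified $m(\varepsilon)$ as the limiting minimax risk per coordinate for a long nonnegative vector with at most a fraction $\varepsilon$ of nonzero entries. They proved that $m(\varepsilon)\sim2\varepsilon\log\varepsilon^{-1}$. The first-order result for means of either sign is due to Bickel (1983).

*Geometric priors.* The two-sided problem amounts to minimizing Fisher information over Gaussian convolutions. Mallows (1978) conjectured that its solution has equally spaced atoms with geometrically decreasing masses. For the one-sided problem, Johnstone (1994, Theorem 1) verified the corresponding statement to third order as $\varepsilon\to0$. This is the theorem we reprove.

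Section 2 states the results and Section 3 proves them. Section 4 compares the argument with earlier work. The Appendix checks that the equations defining the lattice spacing have solutions.

**2. Main results.** Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. Consider the prior
$$G_\varepsilon=(1-\varepsilon)\sum_{k=0}^\infty\varepsilon^k\delta_{kn}\in\mathcal G_\varepsilon$$
and its posterior mean $d_{G_\varepsilon}$. Johnstone determines the real spacing $n$, together with a second parameter $a$ (his $a_n$), from
$$\phi(n+a)=\varepsilon\phi(a),\tag{3}$$
$$(n+a)\phi(a)=2\Phi(a).\tag{4}$$
The solution is unique, and $a\to\infty$ and $n\phi(a)\to2$ as $\varepsilon\to0$ (Section A1).

THEOREM 1. *Let $n$ and $a$ solve* (3) *and* (4). *As $\varepsilon\to0$,*
$$m(\varepsilon)=\varepsilon n^2\Phi(a)-\frac{\pi^2}{6}\,\varepsilon a\phi(a)+O\Big(\frac{\varepsilon}{n^2}\Big).\tag{5}$$
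*To the same accuracy, $G_\varepsilon$ is least favorable and $d_{G_\varepsilon}$ is minimax:*
$$0\le m(d_{G_\varepsilon},\varepsilon)-r(G_\varepsilon)=O\Big(\frac{\varepsilon}{n^2}\Big).\tag{6}$$

Johnstone's theorem has the larger remainder $O(\varepsilon a^2/n^2)$ in both places, so it is contained in Theorem 1.

*Higher orders.* Let $Z$ be standard Gaussian, and let $W$ be an independent standard logistic variable, so that $P(W\le w)=1/(1+e^{-w})$. Write $F$ and $f$ for the distribution function and density of $Z+W/n$. The proof shows that (4) is an approximation to
$$nf(a)-f'(a)=2F(a).\tag{7}$$
Using (7) instead gives a second result at no extra cost. We consider solutions in the range
$$a>0,\qquad 1\le n\phi(a)\le3.\tag{8}$$

THEOREM 2. *For small $\varepsilon$, equations* (3) *and* (7) *have a solution satisfying* (8). *For any such solution, as $\varepsilon\to0$,*
$$m(\varepsilon)=\varepsilon n^2F(a)+O(\varepsilon^{10/9}),\qquad m(d_{G_\varepsilon},\varepsilon)-r(G_\varepsilon)=O(\varepsilon^{10/9}).$$

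Johnstone suggested that the geometric prior should remain optimal beyond third order. Theorem 2 confirms this to all orders in $1/n$, provided the spacing is chosen by (7).

**3. Risks of two-point and lattice rules.** Until the last step we assume only (3) and (8). These conditions hold in both theorems when $\varepsilon$ is small, and they give
$$\varepsilon=e^{-n^2/2-na},\qquad a^2=2\log n+O(1),\qquad n^2\sim2\log\varepsilon^{-1}.$$
All estimates are for $\varepsilon\to0$ and are uniform over the pairs $(n,a)$ allowed by (3) and (8).

*An exact risk formula.* Fix $k\ge1$ and put $u=x-kn-a$. Under $G_\varepsilon$, the posterior probability $p_j$ of the atom $(k+j)n$ is proportional to $\varepsilon^j\phi(x-kn-jn)$. Hence
$$p_j\propto\exp\{jnu-j(j+1)n^2/2\},\qquad j\ge-k.\tag{9}$$
The posterior mean given that $\theta\in\{(k-1)n,kn\}$ is therefore
$$d_k(x)=kn-nq(u),\qquad\text{where}\quad q(u)=\frac{p_{-1}}{p_{-1}+p_0}=\frac1{1+e^{nu}}.$$

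The key observation is that $q(u)=P(W/n<-u)$, so that $Eq(Z-t)=F(t)$. Differentiating this identity in $t$ and using $-q'=n(q-q^2)$ gives the second moment as well:
$$Eq(Z-t)=F(t),\qquad Eq^2(Z-t)=F(t)-f(t)/n.$$
Now put $t=kn+a-\theta$, so that $u=Z-t$ when $X=\theta+Z$. Then $R(\theta,d_k)=\rho(t)$, where
$$\rho(t)=E[a-t+nq(Z-t)]^2=(a-t)^2+n(n+2a-2t)F(t)-nf(t).\tag{10}$$

One Taylor expansion will suffice. We have $F(t)=E\Phi(t-W/n)$, and all derivatives of $\Phi$ are bounded. Also $W$ is symmetric, with variance $\pi^2/3$ and finite fourth moment. Thus, uniformly in $t$,
$$F^{(j)}(t)=\Phi^{(j)}(t)+\frac{\pi^2}{6n^2}\Phi^{(j+2)}(t)+O(n^{-4}),\qquad 0\le j\le3.\tag{11}$$

*The Bayes risk.* Only the first two atoms matter here.

LEMMA 1. $r(G_\varepsilon)=\varepsilon n^2F(a)+O(\varepsilon^2n^2)$.

PROOF. The rule $d_1$ minimizes $R(0,d)+\varepsilon R(n,d)$, and the minimum is
$$b=n^2\int\frac{\phi(x)\,\varepsilon\phi(x-n)}{\phi(x)+\varepsilon\phi(x-n)}\,dx=\varepsilon n^2Eq(Z-a)=\varepsilon n^2F(a).$$
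Discarding the other atoms gives $r(G_\varepsilon)\ge(1-\varepsilon)b$. Using the estimator $d_1$, whose values lie in $[0,n]$, gives $r(G_\varepsilon)\le b+\sum_{k\ge2}\varepsilon^kk^2n^2$. □

*The risk function.* At each $\theta$, the lattice rule has almost the same risk as a suitable two-point rule.

LEMMA 2. *Given $\theta\ge0$, let $k$ be the least positive integer for which $t=kn+a-\theta\ge-n/2$. Then $t\le n+a$ and, uniformly in $\theta$,*
$$R(\theta,d_{G_\varepsilon})=\rho(t)+O(n^2e^{-n^2/16}).$$

PROOF. If $k=1$ then $t\le n+a$, and if $k\ge2$ then $t<n/2$ by minimality. Set $p_j=0$ for $j<-k$. In the sum
$$d_{G_\varepsilon}-d_k=n\sum_j(j+q(u))\,p_j,$$
the terms $j=0$ and $j=-1$ cancel. Therefore
$$|d_{G_\varepsilon}-d_k|\le n\sum_{i\ge1}(i+1)(p_i+p_{-1-i}).$$
Since the $p_j$ are probabilities, $p_i^2\le(p_i/p_0)^{1/2}$ and $p_{-1-i}^2\le(p_{-1-i}/p_{-1})^{1/2}$. By (9), these two bounds, when nonzero, have expectations
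$$E\exp\Big\{\pm\frac{in(Z-t)}2-\frac{i(i+1)n^2}4\Big\}=\exp\Big\{\mp\frac{int}2-\frac{in^2}4-\frac{i^2n^2}8\Big\}\le e^{-i^2n^2/8}.$$
For the upper sign we used $t\ge-n/2$. The lower sign occurs only if $k\ge2$, and then $t<n/2$. Minkowski's inequality in $L^2(P_\theta)$ now gives
$$\big|R(\theta,d_{G_\varepsilon})^{1/2}-\rho(t)^{1/2}\big|\le2n\sum_{i\ge1}(i+1)e^{-i^2n^2/16}=O(ne^{-n^2/16}).$$
Finally, $|a-t|\le n$ for small $\varepsilon$, so $\rho(t)^{1/2}\le2n$ by (10). □

*The maximum risk.* The nonzero atoms of $G_\varepsilon$ correspond to $t=a$. We show that $\rho$ is strongly concave near this point and smaller than $\rho(a)$ elsewhere in the relevant range.

LEMMA 3. *For small $\varepsilon$ and $-n/2\le t\le n+a$,*
$$\rho(t)\le\rho(a)+\frac{\rho'(a)^2}{2\sqrt n}.$$

PROOF. By (8) and (11), $nf(a)=O(1)$ and $1-F(a)\le\phi(a)/a+O(n^{-2})=o(1/n)$. Hence $\rho(a)=n^2-o(n)$.

If $t\ge a+1$, dropping the last term of (10) gives
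$$\rho(t)\le(a-t)^2[1-F(t)]+(n+a-t)^2F(t)\le n^2[1-F(a)]+(n-1)^2.$$
The right side is $n^2-2n+o(n)$, which is less than $\rho(a)$.

If $t\le\frac12$, Markov's inequality gives $-tF(t)\le E|Z+W/n|=O(1)$. So (10) yields
$$\rho(t)\le(n/2+a)^2+n^2F(\tfrac12)+O(na)=\big[\tfrac14+\Phi(\tfrac12)+o(1)\big]n^2.$$
This is also less than $\rho(a)$, because $\Phi(\frac12)<0.7$.

If $\frac12\le t\le a+1$, differentiate (10) twice and apply (11):
$$\begin{aligned}\rho''(t)&=2-4nf(t)+n(n+2a-2t)f'(t)-nf''(t)\\&=-n\phi(t)\,[3+t(n+2a-t)]+O(1)\\&\le-\tfrac12n^2\phi(a+1)+O(1).\end{aligned}$$
By (8), $n^2\phi(a+1)\ge ne^{-a-1/2}=n^{1-o(1)}$. Thus $\rho''\le-\sqrt n$ on this interval for small $\varepsilon$, and
$$\rho(t)-\rho(a)\le\rho'(a)(t-a)-\tfrac12\sqrt n\,(t-a)^2\le\frac{\rho'(a)^2}{2\sqrt n}.\qquad\square$$

PROOF OF THEOREMS 1 AND 2. Write $R(\theta)=R(\theta,d_{G_\varepsilon})$. Since $r(G_\varepsilon)\ge(1-\varepsilon)[R(0)+\varepsilon R(n)]$, subtraction from (1) removes the risk at zero:
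$$m(d_{G_\varepsilon},\varepsilon)-r(G_\varepsilon)\le\varepsilon\Big[\sup_{\theta\ge0}R(\theta)-R(n)\Big]+\varepsilon^2R(n).$$
In Lemma 2, $\theta=n$ gives $k=1$ and $t=a$. Lemmas 2 and 3, with $\rho(a)\le n^2$ and $\varepsilon\le e^{-n^2/2}$, therefore show that
$$m(d_{G_\varepsilon},\varepsilon)-r(G_\varepsilon)\le\frac{\varepsilon\rho'(a)^2}{2\sqrt n}+O(\varepsilon n^2e^{-n^2/16}).\tag{12}$$
By (2) and Lemma 1, a bound of the same form holds for $|m(\varepsilon)-\varepsilon n^2F(a)|$. It remains to evaluate $\rho'(a)$. From (10) and (11),
$$\begin{aligned}\rho'(a)&=n\,[nf(a)-f'(a)-2F(a)]\\&=n\,[(n+a)\phi(a)-2\Phi(a)]+\frac{\pi^2}6(a^2-1)\phi(a)+O(n^{-1}).\end{aligned}\tag{13}$$

Under (4), the bracket in the second line vanishes, so $\rho'(a)=O(a^2/n)$. The right side of (12) is then $O(\varepsilon a^4n^{-5/2})=O(\varepsilon/n^2)$, which proves (6). Expansion (5) follows because, by (11),
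$$n^2F(a)=n^2\Phi(a)-\frac{\pi^2}6a\phi(a)+O(n^{-2}).$$

Under (7), $\rho'(a)=0$, and $\varepsilon n^2e^{-n^2/16}=\varepsilon^{9/8+o(1)}=O(\varepsilon^{10/9})$. Section A2 supplies the solution of (7), completing the proof of Theorem 2. □

**4. Discussion.** The closest earlier argument is that of Johnstone (1994), which is the only previous proof of the full theorem known to us. We take from it equations (3) and (4), the comparison (2), the use of two neighboring atoms to approximate the posterior, and the aim of making the risk nearly stationary at the atoms.

*What is simpler.* Four parts of that proof are removed or shortened.

1. The exact formula (10) replaces the comparison with a step function and the expansions for even and odd kernels (his Section A6). The constant $\pi^2/6$ is half the logistic variance.
2. Lemma 3 replaces the localization of maxima, the sign-change count by Stein's identity and total positivity, and the bracketing of the maximizer (his Sections A4, A7 and A8).
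3. One exponential moment in Lemma 2 replaces two successive approximations of the Bayes rule (his Sections A3 and A5).
4. Lemma 1 makes it unnecessary to compute the risk at zero (his Section A9).

The tools themselves are classical. Writing $q$ as a probability is the latent-variable form of the logit model, and bounding a posterior probability by a power of a likelihood ratio is the device of Chernoff (1952). Lower bounds from two-point priors already appear in Donoho, Johnstone, Hoch and Stern (1992).

*Related work.* Guo, Weng and Maleki (2022) obtain second-order expansions for sparse vectors under a constraint on signal strength. Mukherjee and Johnstone (2017) analyze geometric grid priors to first order in predictive density estimation. Han (2026) compares global–local shrinkage priors at higher orders, with Johnstone's expansion as a benchmark.

Our results concern nonnegative means and the limit $\varepsilon\to0$. They do not address the two-sided problem, or whether a geometric prior is exactly least favorable at a fixed $\varepsilon$.

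## APPENDIX

**A1. Solution of (3) and (4).** Put $M(a)=\Phi(a)/\phi(a)=\int_0^\infty e^{as-s^2/2}\,ds$. The two equations are equivalent to
$$n=2M(a)-a,\qquad 4M(a)^2-a^2=2\log\varepsilon^{-1}.$$
The function $4M^2-a^2$ has derivative $8MM'-2a$. This is positive for $a\le0$ because $M,M'>0$. It is positive for $a>0$ because there $M>1$ and $M'=1+aM>a$. The function thus increases from $-\infty$ to $\infty$, so the solution is unique and $a\to\infty$ as $\varepsilon\to0$. Then (4) gives $n\phi(a)=2\Phi(a)-a\phi(a)\to2$.

**A2. Solution of (3) and (7).** Fix a small $\varepsilon$ and solve (3) by $n=(a^2+2\log\varepsilon^{-1})^{1/2}-a$. As $a$ runs over $[0,\infty)$, the product $n\phi(a)$ decreases continuously from $(\pi^{-1}\log\varepsilon^{-1})^{1/2}$ to $0$. Hence (8) defines a compact interval of values of $a$, at whose ends $n\phi(a)$ equals $3$ and $1$. By (11), uniformly on this interval,
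$$nf(a)-f'(a)-2F(a)=n\phi(a)-2+o(1).$$
The left side is continuous in $a$ and changes sign, so it has a zero.
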